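\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,natbib,array}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\bx}{\mathbf{x}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\hw}{\hat{\mathbf{w}}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\btheta}{{\boldsymbol{\theta}}}
\newcommand{\cl}{{\cal L}}
\newcommand{\reals}{{\mathbb R}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\dr}{\mathrm{d}}

\title{Margin Maximization in Wide ReLU Networks is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Once a homogeneous network fits its training data, gradient flow converges in direction to a KKT point of the max-margin problem. \citet{vss} showed that this point can be far from optimal, and asked when the margin is really maximized. We prove that for wide depth-$2$ ReLU networks with small random initialization, this question has no algorithmic answer. Given a linearly separable dataset, it is undecidable whether all sufficiently wide networks converge with high probability to a global optimum of the max-margin problem, or to a KKT point with at most an $\epsilon$ fraction of the optimal margin. This holds for a fixed input dimension and a fixed number of examples, on datasets where the loss tends to zero and the max-margin network is known explicitly. Consequently, no checkable condition on the data characterizes margin maximization. Moreover, adding neurons can destroy margin maximization, and the width at which this happens is not bounded by any computable function of the dataset.
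\end{abstract}

\section{Introduction}

Margin maximization is the leading candidate for describing the implicit bias of neural networks in classification. For homogeneous networks, \citet{ll} and \citet{jt} proved that gradient flow converges in direction to a KKT point of the max-margin problem. \citet{vss} showed that this point need not be an optimum, and proposed to study which assumptions make it one. Their counterexample with random initialization has two hidden neurons, one of which is inactive from the start. One may therefore hope that a clean answer emerges when the network is wide.

Much work on depth-$2$ networks pursues this hope. \citet{cb} obtained global margin maximization at infinite width, under assumptions of regularity and convergence. For ReLU and leaky-ReLU networks with small random initialization, it is known for orthogonally separable data \citep{pl} and for symmetric linearly separable data \citep{llwa}, respectively. The latter paper also gives datasets where it fails. The natural goal is a criterion that tells us, given the dataset, whether a sufficiently wide network will maximize the margin.

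We show that there is no such criterion. Our results concern fully-connected depth-$2$ ReLU networks, trained with the exponential or the logistic loss from a random initialization of vanishing scale.

\begin{itemize}
\item \textbf{Undecidability.} No algorithm distinguishes datasets on which wide networks converge to a global optimum from datasets on which they attain at most an $\epsilon$ fraction of the optimal margin. The two outcomes give opposite labels to a fixed test point, so the predictions of wide networks are undecidable as well.

\item \textbf{Every sufficient condition is incomplete.} Any checkable condition that guarantees margin maximization in wide networks misses some datasets on which it occurs.

\item \textbf{Width can hurt, at an uncomputable threshold.} There are datasets on which gradient flow maximizes the margin for all widths in a huge range, and fails for all sufficiently large widths. The end of this range has no computable bound.
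\end{itemize}

None of this comes from hardness of the max-margin problem. All our datasets are linearly separable, and they share one explicit max-margin network with three neurons. Their dimension and size are also fixed. The only unbounded resource is the number of neurons. We show that the dataset can act as a program, with each neuron of a certain kind supplying one step of its execution.

Section~\ref{sec:prelim} contains the definitions. Section~\ref{sec:main} states the main theorem and explains the idea of its proof, and Section~\ref{sec:cor} derives its consequences. Further related work is in Appendix~\ref{app:related}, and the complete proof is in Appendices~\ref{app:flow} and~\ref{app:proofs}.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notations.}
Vectors are bold, $\norm{\cdot}$ is the Euclidean norm, and $[k]=\{1,\ldots,k\}$.

\paragraph{Neural networks.}
Let $\sigma(z)=\max\{0,z\}$. A network of width $m$ with parameters $\btheta=(\bw_j,v_j)_{j\in[m]}$ computes
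$\Phi(\btheta;\bx)=\sum_{j\in[m]}v_j\sigma(\bw_j^\top\bx)$.

\paragraph{Optimization problem and gradient flow.}
A dataset is a list $S=((\bx_i,y_i))_{i\in[n]}$ in $\reals^d\times\{\pm1\}$, possibly with repetitions. Let $\cl(\btheta)=\sum_i\ell(y_i\Phi(\btheta;\bx_i))$, where $\ell(q)=e^{-q}$ or $\ell(q)=\log(1+e^{-q})$. A trajectory of gradient flow is a locally absolutely continuous solution of $d\btheta/dt\in-\partial^\circ\cl(\btheta)$, where $\partial^\circ$ is the Clarke subdifferential. Trajectories need not be unique, and our results hold for all of them.

\paragraph{Vanishing random initialization.}
Draw $\bar\bw_j\sim N(\mathbf{0},I_d)$ and $\bar v_j=\pm\norm{\bar\bw_j}$ with a uniform sign, independently for each $j$. We say that gradient flow has a property \emph{with probability at least $p$} if, for $\bar\btheta$ in an event of probability at least $p$, there is $s_0>0$ such that every trajectory with $\btheta(0)=s\bar\btheta$ and $0<s<s_0$ has the property. This is the order of quantifiers in the positive result of \citet{llwa}.

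\paragraph{Convergence to a KKT point of the maximum-margin problem.}
The max-margin problem is
\begin{equation}\label{eq:mm}
\min_\btheta \tfrac12\norm{\btheta}^2\quad\text{s.t.}\quad y_i\Phi(\btheta;\bx_i)\ge1\ \text{ for all } i\in[n].
\end{equation}
The normalized margin is $\gamma(\btheta)=\min_i y_i\Phi(\btheta;\bx_i)/\norm{\btheta}^2$, and $\gamma^*(S)$ is its supremum over networks of all widths.

\begin{theorem}[\citealp{ll,jt}]\label{thm:kkt}
If $\cl(\btheta(t))<\ell(0)$ at some time, then $\cl(\btheta(t))\to0$, $\norm{\btheta(t)}\to\infty$, and $\btheta(t)/\norm{\btheta(t)}\to\tilde\btheta/\norm{\tilde\btheta}$ for a KKT point $\tilde\btheta$ of Problem~\ref{eq:mm}.
\end{theorem}

\paragraph{Post's correspondence problem.}
An \emph{instance} $Q$ consists of seven pairs $(U_l,V_l)$ of words over $\{1,2\}$. A \emph{solution} of length $k\ge1$ is a sequence $l_1,\ldots,l_k$ with $U_{l_1}\cdots U_{l_k}=V_{l_1}\cdots V_{l_k}$. It is undecidable whether an instance has a solution \citep{ms}.

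\section{Wide depth-$2$ ReLU networks}\label{sec:main}

\begin{theorem}\label{thm:main}
For every $\epsilon\in(0,1)$ there are an integer $n$, constants $C,c>0$, and an algorithm that maps each instance $Q$ to a linearly separable dataset $S_Q$ of $n$ examples in $\mathbb{Q}^{218}\times\{\pm1\}$, such that the following holds for both losses.
\begin{enumerate}
\item If $Q$ has no solution of length at most $m$, then with probability at least $1-Ce^{-cm}$ gradient flow at width $m$ converges to zero loss, and converges in direction to a global optimum $\tilde\btheta$ of Problem~\ref{eq:mm}, with $\gamma(\tilde\btheta)=\gamma^*(S_Q)$.
\item If $Q$ has a solution, then with probability tending to $1$ as $m\to\infty$, gradient flow at width $m$ converges to zero loss, and converges in direction to a KKT point $\tilde\btheta$ with $\gamma(\tilde\btheta)\le\epsilon\,\gamma^*(S_Q)$.
\end{enumerate}
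Moreover, there is a point $\bx_{\rm test}$, independent of $Q$, such that $\Phi(\tilde\btheta;\bx_{\rm test})$ is positive in the first case and negative in the second.
\end{theorem}

\begin{proof}[Proof idea (the complete proof is in Appendix~\ref{app:proofs})]
We turn $Q$ into two linear maps $\Pi_1,\Pi_2$, each a product of four orthogonal projections. Some product of $\Pi_1$ and $\Pi_2$ is zero if and only if $Q$ has a solution. Gradient flow will compute a random product whose length grows with $m$.

At first the outputs are negligible and the neurons move independently. The dataset sorts the positive neurons into \emph{memory neurons} and \emph{clock neurons}. In a memory neuron, a block $\bu$ of the incoming weights keeps a random value of order $s$. Training examples do act on $\bu$, but their contributions cancel exactly as long as the network vanishes on them.

A constant fraction of the clock neurons carry a timer, which is set by the initialization. When a timer expires, its neuron makes four very short excursions. Each excursion changes the output on a group of examples and so breaks the cancellation. The resulting force projects $\bu$ onto a prescribed subspace, in all memory neurons at once. The clock neuron thereby applies $\Pi_1$ or $\Pi_2$. The timers expire at distinct times, so a wide network applies a long random product. If $Q$ has a solution, the product contains a zero factor and all memory is erased. Otherwise some memory survives, and later pushes a neuron in a special coordinate $\phi$.

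The last step follows the two-point example of \citet{vss}. The margin is determined by two short, almost antipodal positive examples along $\pm\phi$. If all memory was erased, every positive neuron stays active on both, which gives a poor margin. Otherwise some neuron is active on only one of them. Although this neuron is initially negligible, we show that its presence forces convergence to a global optimum.
\end{proof}

\begin{remark}[Scope]
The theorem is a worst-case statement about gradient flow, and its datasets rely on exact cancellations. The scale $s$ tends to zero after the width is fixed. We make no claim about generic data, about a fixed step size, or about the limit $m\to\infty$ at a fixed scale, which is the setting of \citet{cb}.
\end{remark}

\section{Implications for characterizing the implicit bias}\label{sec:cor}

Fix $\epsilon\in(0,1)$. Call a dataset \emph{good} if, with probability tending to $1$ as $m\to\infty$, gradient flow converges to zero loss and to the margin $\gamma^*$. Call it \emph{bad} if, with probability tending to $1$, it converges to zero loss and to a margin of at most $\epsilon\gamma^*$.

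\begin{corollary}\label{cor:re}
No recursively enumerable set of rational datasets contains all good datasets and no bad dataset. In particular, no algorithm distinguishes good datasets from bad ones. This holds already for linearly separable datasets of fixed size and dimension.
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:main}, such a set would let us enumerate the instances without a solution. The instances with a solution can also be enumerated, so solvability would be decidable.
\end{proof}

Thus, conditions such as orthogonal separability can never be extended to a checkable condition that is both necessary and sufficient. The corollary also applies to the set of datasets that are provably good in a given sound and effectively axiomatized theory. Hence there is a dataset on which wide networks maximize the margin, but the theory cannot prove it.

Next, we show that the behavior at large finite widths can be arbitrarily misleading. Let $|S|$ be the length of the binary description of $S$.

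\begin{corollary}
There is $m_0=m_0(\epsilon)$ such that for every computable function $F$ there is a bad dataset $S$ on which, at every width $m_0\le m\le F(|S|)$, gradient flow converges in direction to a global optimum of Problem~\ref{eq:mm} with probability at least $0.99$.
\end{corollary}
\begin{proof}
Choose $m_0$ with $Ce^{-cm_0}\le0.01$. Some solvable instance $Q$ has no solution of length at most $F(|S_Q|)$, since otherwise a bounded search would decide solvability. Take $S=S_Q$.
\end{proof}

\appendix

\section{Additional related work}\label{app:related}

\citet{mbg} described the independent motion of neurons near a small initialization. \citet{llwa} and \citet{bf} showed that this phase can steer even very wide networks to a suboptimal margin or to a spurious stationary point. We borrow from \citet{llwa} both the use of long examples to steer all neurons, and the observation that the examples $(\bx,1)$ and $(-\bx,-1)$ together exert a constant force. What is new here is the interaction between individual neurons, which lets one dataset execute unboundedly many steps. Other results on structured data include \citet{kcg} and \citet{town}. \citet{ppp} give recent conditional guarantees at infinite width.

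In regression, \citet{rc} and \citet{vs} ruled out certain descriptions of the implicit bias by regularizers. \citet{crw} showed that online gradient descent can simulate polynomial-space computations, using an adversarial order of examples and a prescribed initial point. \citet{fghs} determined the complexity of finding KKT points of general smooth functions. \citet{wah} obtained non-computability for diagonal linear networks, inherited from the $\ell_1$ problem that these networks solve when its input is inexact. In our setting the input is exact and the max-margin problem is trivial. Undecidability in designed dynamical systems is classical \citep{moore}. Our system, in contrast, is a gradient flow with a prescribed architecture and a random starting point.

\section{Preliminaries on the dynamics}\label{app:flow}

Our examples have \emph{weights} $W_\bx\in\{1,\mu^2\}$, which we implement by repeating each example of weight $1$ exactly $\mu^{-2}$ times. Put
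\[
\psi=\ell'/\ell'(0),\qquad q_\bx=y_\bx\Phi(\btheta;\bx),\qquad\lambda_\bx=\psi(q_\bx).
\]
For both losses $\psi(0)=1$, $\psi'<0$ and $\psi^{(5)}(0)<0$. For $q\ge0$ we have $e^{-q}\le\psi(q)\le2e^{-q}$ and $\frac12\le|\psi'(q)|/\psi(q)\le1$.

The quantity $v_j^2-\norm{\bw_j}^2$ is conserved \citep{du}, so $a_j:=|v_j|=\norm{\bw_j}$. After a constant rescaling of time, almost everywhere
\begin{equation}\label{eq:flow}
\dot\bw_j=a_j\bD_j,\qquad\dot a_j=\bw_j^\top\bD_j,\qquad
\bD_j=\mathrm{sign}(v_j)\sum_\bx W_\bx\lambda_\bx y_\bx\sigma'_{j\bx}\,\bx ,
\end{equation}
where $\sigma'_{j\bx}\in\partial\sigma(\bw_j^\top\bx)$. In particular $v_j$ never vanishes, so each neuron is permanently \emph{positive} or \emph{negative}. We call $\bD_j$ the \emph{force} on neuron $j$. The direction $\hw_j=\bw_j/a_j$ satisfies
\begin{equation}\label{eq:dir}
\tfrac{d}{dt}\hw_j=\bD_j-(\hw_j^\top\bD_j)\hw_j .
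\end{equation}
We use four elementary facts.

\begin{itemize}
\item[(F1)] A \emph{pair} consists of $(\bx,1)$ and $(-\bx,-1)$ with equal weights. We may take $\sigma'_{j,\bx}+\sigma'_{j,-\bx}=1$, because the Clarke subdifferential can be computed from gradients at points where no pre-activation vanishes. So a pair exerts a constant force when both of its $\lambda$'s equal $1$.
\item[(F2)] If the total force on a coordinate points strictly towards $0$ from both sides, then the coordinate reaches $0$ and stays there. We say that it is \emph{pinned}.
\item[(F3)] The gradient flow of a convex piecewise linear function is unique. If the minimum is attained, the flow reaches it in finite time.
\item[(F4)] If two neurons have the same force $\bD$, then $\frac{d}{dt}(1-\hw_j^\top\hw_k)=-(\hw_j+\hw_k)^\top\bD\,(1-\hw_j^\top\hw_k)$. So their directions approach each other as long as their norms grow.
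\end{itemize}

\section{Proof of Theorem~\ref{thm:main}}\label{app:proofs}

We refer to the two parts of the theorem as Case~1 and Case~2.

\subsection{From words to projections}

The following lemma combines the matrix encoding of \citet{pat}, a reduction to two matrices as in \citet{bt}, and a factorization into projections (cf.\ \citealp{oik}).

\begin{lemma}\label{lem:proj}
There is a fixed $\bff\in\{0,\pm1\}^{192}$ with $\norm{\bff}^2=3$ such that from $Q$ one can compute rational orthogonal projections $P_{ik}$ on $\reals^{192}$, for $i\in[2]$ and $k\in[4]$, with the following property. Let $\Pi_i=P_{i4}P_{i3}P_{i2}P_{i1}$. If $Q$ has a solution, then some product of $\Pi_1,\Pi_2$ is zero. If $Q$ has no solution of length at most $m$, then $\bff^\top\Pi\ne\mathbf0$ for every product $\Pi$ of at most $m$ of them.
\end{lemma}
\begin{proof}
Let $\langle U\rangle$ be the value of a word $U$ in base $3$. For $l\in[7]$ define
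\[
B_l(x_1,x_2,x_3,x_4)=\big(3^{|U_l|}x_1+\langle U_l\rangle x_3,\ 3^{|V_l|}x_2+\langle V_l\rangle x_3,\ x_3,\ 0\big).
\]
Let $\bff_0=(1,-1,0,1)$, $\bu_0=(0,0,1,1)$ and $B_8=\bu_0\bff_0^\top$. A possibly empty product $B$ of $B_1,\ldots,B_7$ has $\bff_0^\top B\bu_0=0$ exactly when it encodes a solution, and then $B_8BB_8=0$. For a product $B$ of $B_1,\ldots,B_8$, the number $\bff_0^\top B\bu_0$ is a product of numbers of the previous kind.

On $\reals^{32}$ let $M_1=\mathrm{diag}(B_1,\ldots,B_8)$, and let $M_2$ shift the eight blocks cyclically. A product of $M_1,M_2$ permutes the blocks and applies to each a product of $B_l$'s of no greater length. We can apply any desired product to any chosen block. So if $Q$ has a solution, we can annihilate the blocks one by one. If it has none of length at most $m$, then $(\bff_0,\mathbf0)^\top M\neq\mathbf0$ for all products $M$ of length at most $m$.

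Choose an integer $c$ with $cI\succ M_i^\top M_i$. The $LDL^\top$ decomposition and the four-square theorem give rational $128\times32$ matrices $N_i$ with $M_i^\top M_i+N_i^\top N_i=cI$. In $\reals^{32}\times\reals^{32}\times\reals^{128}$, let $P_{i1},\ldots,P_{i4}$ project onto
\[
\{(\bx,\bx,\mathbf0)\},\qquad\{(\mathbf0,\bx,\mathbf0)\},\qquad\{(M_i\bx,\bx,N_i\bx)\},\qquad\{(\bx,\mathbf0,\mathbf0)\}.
\]
Then $\Pi_i(\bx,\bx',\bx'')=\frac1{2(c+1)}(M_i(\bx+\bx'),\mathbf0,\mathbf0)$. Take $\bff=(\bff_0,\mathbf0)$.
\end{proof}

\subsection{The dataset}

\paragraph{Constants.}
We fix, in this order, a small rational absolute constant $\delta$, a large integer $R$, and a small $\mu$ such that $\mu^{-1/2}$ is an integer. Put $\kappa=\mu^{7/2}$ and $\rho=\mu^8$, and require $12\kappa\le\epsilon$.

The symbols $C,c,O(\cdot)$ denote constants that may depend on $\delta$ and $R$, but not on $\mu,Q,m,\bar\btheta,s$. In $O(\delta)$ and $O(R^{-k})$ they are absolute. Statements about the trajectory hold for all sufficiently small $s$. In $\lesssim$, $\asymp$, $O_*(\cdot)$ and $o(\cdot)$ we let $s\to0$ with everything else fixed.

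\paragraph{Coordinates.}
We name the $218$ input coordinates
\[
\alpha,\ \beta,\ \phi,\ h_1,\ h_2,\ \chi,\ p_M,\ p_C,\ \tau,\ \nu,\ b,\ z_1,\ z_2,\ (g_{ik})_{i\in[2],k\in[4]},\ o_1,\ o_2,\ o_3,\ \zeta,\ \omega,\ \bu\in\reals^{192}.
\]
When discussing a neuron, these symbols denote the entries of its vector $\bw$. We identify an input $\bx$ with its \emph{form} $\bw\mapsto\bw^\top\bx$.

The dataset is given in Table~\ref{tab:data}. Roughly, $\alpha$ is the direction of growth, and $\beta$ makes the data separable. The coordinate $\tau$ is the timer, and $g_{ik}$ carries an excursion whose size is set by $b$. The coordinate $h_1$ delays the reading of the memory $\bu$, and the $o_l$ provide a threshold for it. No example involves $\omega$.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l|c|l|}
\hline
Name & Label $y$ & Form\\ \hline\hline
\multicolumn{3}{|l|}{\emph{Group I: weight $1$.}}\\ \hline
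axes & pairs & $\alpha$;\quad $\beta$\\
driver $\bx_\dr$ & $+$ & $R^3\alpha-R\beta+20\mu^3(h_1+h_2)$\\
floor & $-$ & $-2R\beta$\\
short examples $\bx_\pm$ & $+$ & $\rho(\kappa(\alpha+\beta)\pm\phi)$\\
short example $\bx_0$ & $-$ & $-\rho(\alpha+\beta)$\\ \hline\hline
\multicolumn{3}{|l|}{\emph{Group II: weight $\mu^2$.}}\\ \hline
size schedule & pairs & $2\alpha+\mu^5b$;\quad $3\alpha-\mu^5b$\\
timer schedule & pairs & $(k+2)\alpha+\mu^5(-1)^k\binom5k\tau$,\quad $k=0,\ldots,5$\\ \hline\hline
\multicolumn{3}{|l|}{\emph{Group III: weight $\mu^2$, form $2y\beta+\mu\xi$, where $\xi$ is:}}\\ \hline
latch & $+$ & $\bff^\top\bu+\phi+o_1+o_2+o_3-h_1$\\
counterweight & $+$ & $-\phi-h_2$\\
walls & $-$ & $\pm h_1$\\ \hline\hline
\multicolumn{3}{|l|}{\emph{Group IV: weight $\mu^2$, form $2y\beta+\mu^5\xi$, where $\xi$ is:}}\\ \hline
selector & $+$ & $20\chi+2p_C-2p_M$\\
bias & pair & $-5\chi-p_C+p_M$\\
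trigger $i$ & $+$ & $z_i+(-1)^i\nu+\delta\tau$\\
cams of letter $i$ & $-$ & $\delta(z_i-3kb-2p_M)-2\delta^2g_{ik}$;\quad $\delta(z_i-(3k+1)b-2p_M)+2\delta^2g_{ik}$\\
walls & $-$ & $-2p_M$;\ \ $-2p_C$;\ \ $3\delta\tau$;\ \ $\pm\delta^2g_{ik}$;\ \ $\pm\phi$;\ \ $o_1$;\ \ $o_2$;\ \ $\delta(o_3+p_C)$\\
memory walls & $-$ & $\delta(\pm e-p_M)$ for each coordinate $e$ of $(\bu,o_1,o_2,\zeta)$\\
sensors & pairs & $\pm(g_{ik}\pm\mathbf r^\top\bu)$ for each row $\mathbf r$ of $I-P_{ik}$;\quad $\pm(o_i+(-1)^i\zeta)$\\ \hline
\end{tabular}
\caption{The dataset $S_Q$. In Group IV, $i\in[2]$ and $k\in[4]$. All choices of the signs $\pm$ are included. For a pair we list its positive member.}
\label{tab:data}
\end{table}

The dataset is rational, its size does not depend on $Q$, and
\begin{equation}\label{eq:sep}
y_\bx\,\bx^\top(\be_\alpha+\be_\beta)\ge\rho\kappa\quad\text{for every example }\bx .
\end{equation}

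\begin{lemma}\label{lem:opt}
For $m\ge3$, the optimal value of $\norm{\btheta}^2$ in Problem~\ref{eq:mm} is $2\sum_{r\in\{+,-,0\}}\norm{\bx_r}^{-1}\le6/\rho$.
\end{lemma}
\begin{proof}
The unit vectors along $\bx_+$ and $\bx_-$ have a sum of norm less than $1$. Hence every network satisfies $\sum_rq_{\bx_r}/\norm{\bx_r}\le\sum_j|v_j|\norm{\bw_j}\le\norm{\btheta}^2/2$, which gives the lower bound.

For the upper bound take balanced neurons along $\bx_+,\bx_-,\bx_0$, with signs $+,+,-$, each giving margin $1$ to its own example. They are inactive on the opposite class. All other margins are at least $c\kappa/\rho>1$, where the latch is handled by the first neuron and the counterweight by the second.
\end{proof}

\subsection{The initial phase}

Setting all $\lambda_\bx=1$ in Eq.~\ref{eq:flow} gives the \emph{limit system}, in which the neurons are independent. We start it at $\bar\btheta$. A prime denotes differentiation with respect to a neuron's \emph{own time} $T=\int a\,dt$, so that $\bw'=\bD$. By (F1) all pairs exert constant forces. The forces of the schedules and sensors cancel outside the coordinates $\alpha,\beta$.

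\begin{lemma}\label{lem:init}
Almost surely, a positive neuron has a unique trajectory in the limit system. After a finite time its force is constant, and it is in the following \emph{standard position}. It is active on the driver, on $\bx_\pm$ and on the positive schedule examples, and inactive on the latch and the counterweight. The coordinates $\beta,\phi,g_{ik}$ are pinned, $h_1$ and $h_2$ grow linearly in $T$, and $\tau\le0$ is constant. Moreover, the neuron is of one of two types.
\begin{itemize}
\item \emph{Memory neuron.} It is inactive on the selector, the cams and the memory walls. The coordinate $p_C$ is pinned and $p_M$ grows linearly. The values of $\bu,o_l,\zeta$ are constant, with $o_l\le0$ and $\zeta\ne0$.
\item \emph{Clock neuron.} It is active on the selector. The coordinates $p_M,\bu,o_1,o_2,\zeta$ are pinned, and $o_3$ decreases linearly. It is either \emph{spent} or \emph{idle}. A spent neuron is active on at least one trigger, and on exactly the cams of its active triggers. An idle neuron is inactive on both triggers and has non-positive cam forms. Its coordinates $z_i,\nu,b$ are constant, and the two numbers $E_i=z_i+(-1)^i\nu$ are distinct and non-zero.
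\end{itemize}
\end{lemma}
\begin{proof}
\emph{Until $\beta$ is pinned.} While the driver is inactive, $\alpha'=1+O(\mu^2)$ and $\frac12\le\beta'\le2R+2$. So the form of the driver increases, and the driver becomes permanently active. From then on $\beta$ moves towards $0$ at speed at least $R/2$, and it is pinned at some time $T_0$.

On each of these two parts of $[0,T_0]$, all forms in Groups III and IV are strictly monotone. Between their sign changes the forms of the short examples are strictly monotone too. Indeed, $\kappa(\alpha+\beta)'$ is positive and of order $\mu^{7/2}$, while $\phi'$ is within $O(\mu^7)$ of $0$ or $\pm\mu^3$. Thus the direction of every crossing is determined, first for the driver, then for Groups III and IV, and then for the short examples. The trajectory on $[0,T_0]$ is therefore a unique finite polygon. Each corner lies on the hyperplane of an example, to which the next segment is transversal.

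Fix the list of velocities and hyperplanes. Tracing the polygon backwards expresses $\bar\bw$ as a linear function of $\bw(T_0)\in\{\beta=0\}$ and of the duration of the first segment. There are countably many lists. Hence the preimage of a null subset of $\{\beta=0\}$ is null, that is, $\bw(T_0)$ has a density on this hyperplane. In particular, almost surely $\zeta$ and the forms of the selector and triggers are non-zero at $T_0$.

\emph{Uniqueness after $T_0$.} Now the activation of an example in Groups III and IV is determined by the sign of its $\xi$. For the latch and the counterweight, $\xi'\le\mu^3(8+1-20)+O(\mu^7)<0$, so both become permanently inactive. The short examples are still crossed transversally.

In the rest of this proof, forces are in units of $\mu^7$. For the selector, $\xi'$ is within $9$ of $20(20\sigma'-5)$, so its sign never changes. For trigger $i$ we have $\xi'=2\sigma'_i-\sigma'_{3-i}+O(\delta)$, where the cams and walls contribute non-positively. So its sign never changes either. The activations of all unpaired positive examples are thus determined. The unpaired negative examples define a convex potential, so uniqueness follows from (F3).

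\emph{The final position.} If the selector is inactive, then $p_C$ is pinned eventually, and $p_M'\ge1$. Since $z_i'\le1$ and $b'\ge0$, the cams and the memory walls become inactive. The coordinate $\zeta$ moves only when $|\zeta|\ge|p_M|$, and then towards $0$ at speed at most $\delta$. So it loses at most a $2\delta$ fraction of its value at $T_0$.

If the selector is active, the other forces on $p_M$ sum to $-1+O(\delta)$, and its wall pins it. Then the memory walls pin $\bu,o_1,o_2,\zeta$. Also $p_C$ grows, and so eventually $o_3'=-\delta$.

If trigger $i$ of a clock neuron is active, then $z_i'=1-O(\delta)$ and $b'=O(\delta)$. All cams of letter $i$ become active, and their forces on each $g_{ik}$ cancel. The coordinate $b$ then grows, which deactivates the cams of an inactive trigger.

If neither trigger is active, apply (F3) to the cams and the walls of the $g_{ik}$, whose potential has minimum $0$. In this case $\nu$ is constant after $T_0$ and does not affect the other coordinates. Since $\bw(T_0)$ has a density, $E_1$ and $E_2$ are almost surely distinct and non-zero. The remaining claims follow from the walls.
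\end{proof}

For a negative neuron, the form of the driver decreases along every trajectory. Once the driver is inactive we have $\alpha',\beta'\le-\frac12$. So after a bounded time the neuron is active on exactly the negative examples. Its force is then $-\be_\alpha-(2R+1)\be_\beta+O(\mu^2)$, with all other coordinates $O(\mu^7)$.

\subsection{The random word}

Call an idle clock neuron \emph{armed} if $\max_iE_i>0$, and call the maximizing $i$ its \emph{letter}. Its \emph{gap} is $\Delta=-(\max_iE_i+\delta\tau)>0$. All idle neurons have the same final force. If its norm is $\Gamma$, then $K=\lim_{t\to\infty}a(t)e^{-\Gamma t}$ exists and is positive. The \emph{key} of an armed neuron is $\Delta/K$.

List the armed neurons by increasing key, let $i_1,\ldots,i_L$ be their letters, and put $\Pi=\Pi_{i_L}\cdots\Pi_{i_1}$. Let $\bu_j^0$ be the final value of $\bu$ for a memory neuron $j$ in the limit system.

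\begin{lemma}\label{lem:word}
With the probabilities stated in Theorem~\ref{thm:main}, the keys are distinct, there are a clock neuron and a negative neuron, and the following holds. In Case~1, some memory neuron $j^*$ has final values $o_1=o_2=o_3=0$ and $\bff^\top\Pi\bu^0_{j^*}>0$. In Case~2, $\Pi=0$.
\end{lemma}
\begin{proof}
Consider a positive neuron that starts near the point $\alpha=h_1=h_2=\chi=b=1$, $z_i=\frac12$, $\tau=-1/\delta$, with the other coordinates zero. Its $T_0$ is close to $0$, and it becomes armed with letter $i$. So both letters have positive probability.

Let $\bw^-(T)$ be the vector $\bw(T)$ without the constant coordinate $\omega$. This path does not depend on $\omega$, and $t(T)=\int_0^T(\norm{\bw^-}^2+\omega^2)^{-1/2}$. Hence
\[
\frac{\partial\log K}{\partial|\omega|}=\Gamma\int_0^\infty\frac{|\omega|\,dT}{(\norm{\bw^-(T)}^2+\omega^2)^{3/2}}>0 .
\]
The right side is of order $1/|\omega|$ for large $|\omega|$, so $K\to\infty$. Therefore, given either letter, the key has a density, and this density is positive on some interval $(0,k_0)$. In particular the keys are almost surely distinct.

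In Case~2, fix a word of some length $l$ whose product is zero. Given the keys, the letters are independent. Choose $\eta>0$ so that, conditioned on a key lying in $(0,k_0)$, with probability at least $1-\frac1{4l}$ both letters have conditional probability at least $\eta$. Split the ordered keys in $(0,k_0)$ into blocks of length $l$. With probability tending to $1$ there are linearly many blocks, and at least half of them contain only such keys. Each of these blocks spells the word with probability at least $\eta^l$, independently. So $\Pr[\Pi=0]\to1$.

In Case~1, consider the $384$ points with $\alpha=h_1=h_2=p_M=1$, $\chi=p_C=-1$, $o_1=o_2=o_3=\frac1{10}$, $\bu=\pm\be_l/10$ for $l\in[192]$, and the other coordinates zero. A positive neuron that starts close enough to one of them never activates the latch or a memory wall. It becomes a memory neuron with $o_1=o_2=o_3=0$ and with $\bu^0$ within $10^{-3}$ of $\pm\be_l/10$. These neighborhoods do not depend on $Q$, and all are occupied except with probability exponentially small in $m$. Every non-zero linear form is then positive on one of the resulting vectors $\bu^0$. By Lemma~\ref{lem:proj} this applies to $\bff^\top\Pi$, since $L\le m$.
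\end{proof}

From now on we fix such a $\bar\btheta$ and consider an arbitrary trajectory from $s\bar\btheta$.

\subsection{Gradient flow computes the product}\label{app:compute}

On a bounded time interval we have $\lambda_\bx=1+O_*(s^2)$. By the Arzel\`a--Ascoli theorem and upper semicontinuity of the subdifferential, every limit of $\btheta(t)/s$ solves the limit system. Fix a large time $t_*$, independent of $s$. At that time all neurons are in the positions described above, up to $o(s)$. By (F2), the pinned coordinates are exactly zero and the constraints $\tau,o_l\le0$ hold exactly.

Let $A=\sum_{j:v_j>0}a_j^2$. Let $t_1$ be the first time at which $R\lambda_\dr=1+C_0\mu^2$, where $C_0\mu^2$ exceeds the total force on $\beta$ of the short examples and of Groups III and IV. We first record what happens on $[t_*,t_1]$.

\begin{itemize}
\item[(a)] Every positive neuron has $\beta$ pinned and $\hw_j=\be_\alpha+O(\mu^3)$. Its growth rate is $\dot a_j/a_j=G+O(\mu^2)$, where $G=R^3\lambda_\dr+\lambda_\alpha$. Hence $A\le2\log(2R)/R^3\le\delta^3$, $t_1\le2\log(1/s)/R^3$, and $a_j=s^{O(\mu)}\sqrt A$.
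\item[(b)] Negative neurons grow at rate at most $3R$. So their contribution to all outputs is $O_*(s^{1.9})$.
\item[(c)] In Groups III and IV, $\lambda_\bx=1+O(\mu)$. The schedules exert forces of at most $O(\delta)\delta^2\mu^7$ on $b$ and $\tau$.
\end{itemize}

Thus, as long as the outputs on the sensors are $o(1)$, all the force comparisons in Lemma~\ref{lem:init} remain strict. The standard positions persist, apart from the following changes, which we analyze below. The coordinates $b$ and $\tau$ drift, and a trigger may become active. The sensors move $(\bu,o_1,o_2,\zeta)$ in memory neurons. Finally, $h_1$ returns to $0$, and a memory neuron may activate the latch. A clock neuron never activates the latch, since its $o_3$ is negative. A trigger in a memory neuron activates no cam, since $2p_M$ grows faster than $z_i$.

\begin{itemize}
\item[(d)] Memory neurons are light: $a_j\le s^{\vartheta}$ for some $\vartheta=\vartheta(\mu)>0$.
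\end{itemize}
Indeed, while $A$ is small, the force on a neuron is within $O(A)+o(1)$ of its final force in the limit system for its current triggers. The exceptions are the excursions in Lemma~\ref{lem:pulse}, which last $o(1)$. The error $O(A)$ has a bounded integral, and a neuron under a constant force grows at a rate that converges exponentially to the norm of the force. These final forces agree in $\alpha,h_1,h_2$. Their remaining squared norm, in units of $\mu^{14}$, is at most $29$ for a memory neuron and at least $225$ for a clock neuron. This gap acts for a time $\asymp\log(1/s)$, and the rest of $[t_*,t_1]$ has bounded length, which proves (d). In turn, (b), (d) and Lemma~\ref{lem:pulse} keep the sensor outputs at $o(1)$. So the description is valid up to $t_1$ by continuity.

\begin{lemma}\label{lem:pulse}
The armed neurons activate their triggers in the order of their keys, at times that are $\gtrsim1$ apart and at which $A=s^{2/11+O(\mu)}$. Other idle neurons remain idle. Within time $o(1)$ of its activation, an armed neuron with letter $i$ goes through four disjoint intervals and becomes spent. In the $k$-th interval $0<g_{ik}=o(1)$, and
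\[
\int a\,g_{ik}\,dt=s^{6/11+O(\mu)}.
\]
Apart from this, all of its $g$-coordinates are zero.
\end{lemma}
\begin{proof}
Let $\bar A=\sum_{j:v_j>0}a_j\alpha_j\asymp A$, and consider times with $A=o(1)$. The output on a positive schedule example with leading term $k\alpha$ is $k\bar A+O(\mu^5A)$ in the size schedule. In the timer schedule it is $k\bar A+O_*(s\sqrt A)$, as long as all $|\tau_j|\lesssim s$. So the force on $b$ is positive and $\asymp A$. The force on $\tau$ is the same for all positive neurons, and equals
\[
F=\mu^7\sum_{k=0}^5(-1)^k\tbinom5k\psi((k+2)\bar A)+O_*(s\sqrt A)=\mu^7|\psi^{(5)}(0)|\,\bar A^5(1+o(1))+O_*(s\sqrt A).
\]
The last error moves $\tau$ by $O_*(sA)=o(s)$. Together with the wall $\tau\le0$, this confirms $|\tau_j|\lesssim s$. The wall also keeps the triggers of unarmed idle neurons inactive until $t_1$.

Armed neurons that are still idle have identical forces. By (F4) their directions approach each other exponentially fast, uniformly in $s$. So $a_j/a_k\to K_j/K_k$ as $t\to\infty$ and $s\to0$. Consequently
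\[
\tau_j(t)-\tau_j(t_*)=\int_{t_*}^t a_jF\,dt=K_jJ(t)(1+o(1))+o(s)
\]
for a common function $J$. For $t\ge t_*+1$ it satisfies $\dot J\asymp J\asymp a_jA^5$, because all growth rates are bounded above and below. Neuron $j$ reaches its trigger when $\delta J=s(\Delta_j/K_j+o(1))$. This gives the order and the separation. By (a), at that time $a_j=s^{1/11+O(\mu)}$, and $b$ has a value $b_0\asymp a_jA=s^{3/11+O(\mu)}$.

Since $F>0$ at that time, trigger $i$ becomes active at once. It stays active, and pushes the form of the other trigger down. Measure own time from this moment, multiplied by $\mu^7$. Then $z_i=T(1+O(\delta))+O_*(s)$, $b=b_0+O(\delta)T$, and $p_M=0$. So the cams of letter $i$ switch on permanently, at the times $3kb_0(1+O(\delta))$ and $(3k+1)b_0(1+O(\delta))$. The other cams stay inactive.

The first cam of index $k$ pushes $g_{ik}$ with force $2\delta^2(1+O(\mu))$, against a wall of force $\delta^2(1+O(\mu))$. The second cam cancels the first, up to $O(\mu)$. Hence $g_{ik}$ rises to about $\delta^2b_0$, and is pinned again at time $(3k+2)b_0(1+O(\delta))$. The integral is $\asymp b_0^2$, and the elapsed time is $\asymp b_0/a_j=o(1)$.
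\end{proof}

We next compute the force of a sensor, namely of the two pairs with $\xi$ and $-\xi$. Let
\[
\Phi_\pm=\mu^5\sum_{j:v_j>0}a_j\sigma(\pm\xi(\bw_j)),\qquad H(q)=\psi(-q)-\psi(q),
\]
so that $H(q)\asymp q$ for small $q\ge0$. Recall that $\beta=0$. By (F1) and (b), outside the coordinate $\beta$ the four examples exert on a positive neuron the force $\mu^7k\,\xi+O_*(s^{1.9})$, where
\begin{equation}\label{eq:sensor}
k=-H(\Phi_+)\ \text{ if }\xi(\bw)>0,\qquad k=H(\Phi_-)\ \text{ if }\xi(\bw)<0,
\end{equation}
and $k$ lies between these values if $\xi(\bw)=0$. Thus a sensor pushes its $\xi$ towards zero. A clock neuron contributes to $\Phi_\pm$ only during its four intervals.

\begin{lemma}\label{lem:tape}
When the last armed neuron becomes spent, every memory neuron has $\bu_j=\Pi\bu_j(t_*)+O_*(s^{1.1})$.
\end{lemma}
\begin{proof}
As long as $(\bu,o_1,o_2,\zeta)=O_*(s)$ in all memory neurons, they contribute $O_*(s\sqrt A)$ to each $\Phi_\pm$. Up to the time in question, this contribution and the negative neurons move these coordinates by $O_*(sA+s^{1.9})=O_*(s^{1.1})$ in total.

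There is no other motion outside the intervals of Lemma~\ref{lem:pulse}. In the $k$-th interval of a neuron with letter $i$, that neuron adds $\mu^5ag_{ik}$ to $\Phi_+$ for all the sensors $g_{ik}\pm\mathbf r^\top\bu$. Memory neurons have $g_{ik}=0$. So by Eq.~\ref{eq:sensor}, up to the errors above,
\[
\dot\bu_j\in-\mu^7a_j\,H(\mu^5ag_{ik})\ \partial_{\bu}\norm{(I-P_{ik})\bu_j}_1 .
\]
This motion preserves $P_{ik}\bu_j$. It decreases $\norm{(I-P_{ik})\bu_j}$ at speed at least $\mu^7a_jH(\mu^5ag_{ik})$, whenever this norm is positive. The integral of this speed is $s^{7/11+O(\mu)}\gg s$. Hence the interval replaces $\bu_j$ by $P_{ik}\bu_j+O_*(s^{1.1})$. This also confirms the bound $O_*(s)$.
\end{proof}

\subsection{Reading the result}

\begin{lemma}\label{lem:latch}
In Case~2, no positive neuron activates the latch in $[t_*,t_1]$. In Case~1, some memory neuron has $\phi\ge c\mu^3a$ at time $t_1$.
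\end{lemma}
\begin{proof}
Without the latch, the force on $h_1>0$ is $\mu^3(20\lambda_\dr-1+O(\mu))$. So $h_1$ increases, and the latch stays inactive, until $\lambda_\dr$ is about $\frac1{20}$. The coordinate $h_1$ can be $O_*(s)$ again only when $20\lambda_\dr\le1-c$.

Since $G\ge R^3\lambda_\dr$, Eq.~\ref{eq:dir} gives $h_1/a\le21\mu^3/R^3$. Also $\dot q_\dr=2Gq_\dr(1+O(\mu))$. Hence the time that $\lambda_\dr$ takes to go from $3/R$ to $2/R$ is at least an absolute constant times $1/(R^2\log R)$. For large $R$, it follows that without the latch $h_1$ is pinned before the time $t'$ at which $\lambda_\dr=2/R$. Likewise $t_1-t'\ge c$.

After the excursions, only memory neurons contribute to $\Phi_\pm$. By (d), as long as they all have $(\bu,o_1,o_2,\zeta)=O_*(s)$, the sensors move these coordinates by $o(s)$ in total.

\emph{Case 2.} Consider the time until the $\xi$ of the latch first vanishes for some positive neuron. By Lemma~\ref{lem:tape}, $\norm{\bu_j}\lesssim s^{1.1}$ after the excursions. This bound persists, because by Eq.~\ref{eq:sensor} the sensors do not increase $\norm{\bu_j}$, up to the error $O_*(s^{1.9})$.

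We claim that every memory neuron has $o_1+o_2+o_3\le-s^{1.05}$ from the time $\lambda_\dr=\frac1{10}$ on. We have $|\zeta|\asymp s$. Choose $i$ with $(-1)^i\zeta>0$. If $o_i(t_*)\le-|\zeta|/4$ the claim is immediate, since all $o_l\le0$. Otherwise $o_i+|\zeta|\gtrsim s$ throughout. The neuron itself then contributes $\gtrsim a_js$ to $\Phi_+$ of this sensor, so $-\dot o_i\gtrsim a_j^2s$, up to $O_*(s^{1.9})$. By (a), $a_j=s^{O(\mu)}$ during the unit of time before $\lambda_\dr=\frac1{10}$. This proves the claim.

Since $\phi=0$ and $h_1\ge0$, the $\xi$ of the latch is at most $O_*(s^{1.1})-s^{1.05}<0$. So it never vanishes.

\emph{Case 1.} Suppose that the $\xi$ of the latch is non-positive for all memory neurons up to time $t'$. When it first vanishes for a neuron, the vector $(\bu,o_1,o_2,o_3,\zeta,\phi,h_1)$ of that neuron is $O_*(s)$. Afterwards its norm does not increase, up to the error $O_*(s^{1.9})$. Indeed, the force of the latch is orthogonal to this vector when $\xi=0$. The walls and sensors do not increase its norm, and the walls dominate the driver on $h_1$ and the short examples on $\phi$.

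So the sensors cause a total motion of $o(s)$. By Lemmas~\ref{lem:word} and~\ref{lem:tape}, neuron $j^*$ keeps $\bff^\top\bu+o_1+o_2+o_3\gtrsim s$ until its $\xi$ vanishes. This happens before $t'$, at a positive value of $h_1$. At that moment the force on $h_1$ is at most $-c\mu^3$. So $\xi$ becomes positive, a contradiction.

Hence some memory neuron has $\xi>0$ before $t'$. From then on
\[
\xi'\ge\mu^3(8-1-20\lambda_\dr-O(\mu))>0,
\]
the counterweight is inactive, and $\phi'\ge\mu^3/2$. The claim follows from $t_1-t'\ge c$.
\end{proof}

Call a positive neuron \emph{tame} if it is a clock neuron, or if we are in Case~2. Call the other positive neurons \emph{wild}. In Case~1, call the neuron from Lemma~\ref{lem:latch} the \emph{seed}. At time $t_1$, tame neurons have $\phi=h_1=0$. Their values of $h_2/a$ obey the same equation, up to $O(\mu^2)$ in the growth rate. So for large $t_*$, their directions are within $O(\mu^5)$ of each other.

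\paragraph{Releasing $\beta$.}
Let $t_2$ be the time at which $R\lambda_\dr=\frac1{10}$. On $[t_1,t_2]$ the force on $\alpha$ lies in $[R^2/10,2R^2]$, and the force on $\beta$ is at most $2$. So $\hw_j=\be_\alpha+O(R^{-2})$, $\dot q_\dr\ge R^2/10$ and $\dot q_\beta\le1$. Thus $\lambda_\beta-R\lambda_\dr$ increases from $-C_0\mu^2$ at a rate between $1$ and $C$. Up to $O(\mu^2)$, this is the force on $\beta$ in every positive neuron.

After a time $O(\mu^2)$, the ratio $\beta/a$ therefore exceeds any prescribed multiple of $\mu^4$. From then on the term $2y\beta$ decides all activations in Groups III and IV, and all tame neurons have the same force. During this short time their forces differ by $O(\mu^2)$, and the force on $\phi$ is $O(\mu^3)$. Afterwards, the forces of the latch and the counterweight on $\phi$ cancel up to $O(\mu^7)$.

Consequently, at time $t_2$ all positive neurons have $\alpha,\beta\ge ca$, and their other coordinates are $O(\mu^3a)$. Tame neurons have $\phi=O(\mu^4a)$, and their directions are within $O(\mu^4)$ of each other. The seed still has $\phi\ge c\mu^3a$.

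\subsection{The late phase}

Let $\Lambda$ be the sum of $\lambda_\bx$ over the positive examples other than $\bx_\pm$, and write $\lambda_\pm=\lambda_{\bx_\pm}$. In Case~2 let $t_3=\infty$. In Case~1 let $t_3$ be the time at which $A$ reaches a large constant $A_3(\mu)$, chosen in Lemma~\ref{lem:tail}.

\begin{lemma}\label{lem:linear}
On $[t_2,t_3)$, every neuron is inactive on the examples of the opposite sign, and the following holds.
\begin{enumerate}
\item Tame neurons satisfy $\alpha>0$, $c\le\beta/\alpha\le4R$ and $|\phi|\le C\mu^4a$, and their other coordinates are $O(\mu^3a)$. The same holds for $-\bw_j$ if neuron $j$ is negative. In particular, these neurons are active on their whole class.
\item $\int_{t_2}^{t_3}\Lambda\,dt\le C\log\log(1/\mu)$.
\item Wild neurons satisfy $\alpha,\beta\ge\mu^{3.6}a$, and their coordinates other than $\alpha,\beta,\phi$ are at most $\mu^{2.9}a$ in absolute value. The seed satisfies $\phi\ge\mu^{3.1}a$.
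\end{enumerate}
\end{lemma}
\begin{proof}
Items 1 and 3 imply the claim about inactivity. We show that none of the bounds can be the first to fail. While they hold, $\Lambda\le Ce^{-cA}$ and
\begin{equation}\label{eq:A}
\dot A\ge cA\big(\Lambda+\rho\kappa e^{-\rho A}\big).
\end{equation}
So in Case~1, $t_3-t_2$ is bounded independently of $s$. By (d), wild neurons then change all outputs by $o(1)$. This does not affect the strict inequalities below.

\emph{Item 1.} Tame neurons have a common force $\bD$. By (F4) their directions stay within $O(\mu^4)$ of each other. Since $\sum_ja_j\alpha_j$ increases and $\beta\le4R\alpha$, we have $q_\dr-q_\beta\ge(1-O(R^{-1}))q_\dr(t_2)$. This gives $R\lambda_\dr\le\lambda_\beta/2$.

Every positive example that is not short has margin at least $\min\{q_\alpha,q_\beta\}$. In Groups II--IV the margin is at least $1.5\min\{q_\alpha,q_\beta\}$. Hence $\hw_j^\top\bD\ge c\Lambda$.

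The short examples push $\alpha$ and $\beta$ equally. If a tame neuron has $\beta/\alpha=4R$, then $\lambda_\alpha\ge\lambda_\beta$. The remaining forces are then at least $\lambda_\alpha$ on $\alpha$ and at most $(2R+2)\lambda_\alpha$ on $\beta$, so the ratio decreases. If $\beta/\alpha=c<1/(3R^3)$, then $\lambda_\beta\ge\lambda_\alpha$. These forces are then at least $\lambda_\beta/2$ on $\beta$ and at most $(R^3+2)\lambda_\beta$ on $\alpha$, so the ratio increases.

The force on any coordinate other than $\alpha,\beta,\phi$ is $O(\mu^3\Lambda)$. So Eq.~\ref{eq:dir} preserves the bound $O(\mu^3a)$.

The margins of the latch and the counterweight differ by $O(\mu^4A)$, and both are at least $1.5q_\beta$, where $q_\beta\ge cA$. Their joint force on $\phi$ is therefore $O(\mu^7\Lambda)$. If a tame neuron has $\phi=C\mu^4a$ with $C$ large, then all tame neurons have $\phi>0$. Then $\lambda_+\le\lambda_-$, and $\phi/a$ decreases by Eq.~\ref{eq:dir}. The lower bound is symmetric.

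The argument for negative neurons is the same, with no driver and no short example acting on $\phi$. The bound $(2R+2)\lambda_\alpha$ above accounts for the floor.

\emph{Item 2.} By Eq.~\ref{eq:A},
\[
\int\Lambda\,dt\le\int_{A(t_2)}^\infty\min\Big\{\frac CA,\ \frac{Ce^{-cA/2}}{\rho\kappa}\Big\}\,dA\le C\log\log(1/\mu).
\]

\emph{Item 3.} For a wild neuron let $\bar\lambda=\lambda_+\sigma'_++\lambda_-\sigma'_-$. Then
\[
0\le\dot a\le a(C\Lambda+2\rho\bar\lambda),\qquad\dot\alpha,\dot\beta\ge a\rho\kappa\bar\lambda .
\]
So $\frac d{dt}\log(a/\alpha)\le C\Lambda$ whenever $a/\alpha\ge2/\kappa$, and likewise for $\beta$. By item~2, these ratios are at most $(2/\kappa)\log^C(1/\mu)<\mu^{-3.6}$. The coordinates other than $\alpha,\beta,\phi$ are at most $C\mu^3(1+\int\Lambda)a$.

The seed is inactive on $\bx_-$, and active on $\bx_+$ and the latch. Hence $\dot\phi\ge a(\rho\lambda_+-C\mu^7\Lambda)$. So $\frac d{dt}\log(a/\phi)\le C\Lambda$ whenever $2\le a/\phi\le\mu^{-3.1}$. This gives $a/\phi\le C\mu^{-3}\log^C(1/\mu)<\mu^{-3.1}$.
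\end{proof}

The argument for negative neurons applies for as long as the positive neurons are inactive on the negative examples. Their mass $A_-=\sum_{j:v_j<0}a_j^2$ then satisfies $\dot A_-\ge c\rho A_-e^{-2\rho A_-}$.

\paragraph{Proof of part 2 of the theorem.}
Here $t_3=\infty$, so $A$ and $A_-$ tend to infinity. By item~1 of Lemma~\ref{lem:linear}, so do all margins, and Theorem~\ref{thm:kkt} applies. Every positive neuron has $|\phi|\le\kappa(\alpha+\beta)$. Hence $q_{\bx_+}\le3\rho\kappa A$, while $\norm{\btheta}^2\ge2A$. By Lemma~\ref{lem:opt},
\[
\gamma(\tilde\btheta)\le2\rho\kappa\le12\kappa\,\gamma^*(S_Q)\le\epsilon\,\gamma^*(S_Q).
\]
Let $\bx_{\rm test}$ have the form $\phi-(\alpha+\beta)/10$. All positive neurons are inactive on it. The limit has non-zero negative neurons, and they are active on it. So $\Phi(\tilde\btheta;\bx_{\rm test})<0$. \qed

\medskip
In Case~1 it remains to control the flow after $t_3$, when wild neurons may become large.

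\begin{lemma}\label{lem:tail}
In Case~1, if $A_3$ is large enough, then $\int_{t_3}^\infty\Lambda\,dt\le\mu^{10}$, and the following holds for all $t\ge t_3$. Every neuron is inactive on the opposite class. The seed has $\phi\ge\mu^{3.2}a$. Every positive example that is not short has margin at least $3\min\{q_{\bx_+},q_{\bx_-}\}$. Moreover, the loss tends to zero.
\end{lemma}
\begin{proof}
Consider the time during which $\int_{t_3}^t\Lambda\le\mu^{10}$ and the neurons are inactive on the opposite class. Each $a_j$ is non-decreasing, so every positive neuron satisfies
\begin{equation}\label{eq:cone}
\bw_j(t)=\bw_j(t_3)+k_+\bx_++k_-\bx_-+O(\mu^{10}a_j(t)),\qquad k_\pm\ge0 .
\end{equation}
Together with Lemma~\ref{lem:linear}, this gives $\alpha,\beta\ge\mu^{3.6}a/2$, and the bound $2\mu^{2.9}a$ on the coordinates other than $\alpha,\beta,\phi$. So inactivity persists. For the seed, $k_-=0$ as long as $\phi\ge\mu^{3.2}a$. Then Eq.~\ref{eq:cone} gives $\phi\ge\mu^{3.1}a/2$, so this condition persists too.

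For every positive neuron, the form of the latch is at least
\[
\beta+\mu\phi\ge\mu(\kappa(\alpha+\beta)+\phi).
\]
So its margin is at least $(\mu/\rho)q_{\bx_+}$. Likewise, the counterweight has margin at least $(\mu/\rho)q_{\bx_-}$.

Let $\bx$ be any other positive example that is not short. By Eq.~\ref{eq:cone}, $\bw_j^\top\bx\ge c\kappa a_j(t)$ for tame neurons, and $\bw_j^\top\bx\ge c\kappa a_j(t)-Ca_j(t_3)$ for wild ones. Wild neurons have $a_j(t_3)=o(1)$. So $q_\bx\ge c\kappa A/2$, whereas $q_{\bx_\pm}\le2\rho A$. This proves the comparison of margins.

Let $\cl_+$ be the weighted loss on the positive examples. The comparison gives $\Lambda\le C\cl_+^3$. The two classes are decoupled, so $\cl_+$ is non-increasing. Also $\cl_+(t_3)\to0$ as $A_3\to\infty$, so we may assume that all positive examples have margin at least $1$.

Take the positive example $\bx$ with the smallest margin. The neurons active on it have $\sum a_j^2\ge1/\norm{\bx}$. By Eq.~\ref{eq:sep}, each of them has $\norm{\bD_j}\ge\mu^2\rho\kappa\lambda_\bx/2$. Hence $\dot\cl_+\le-c_\mu\cl_+^2$, for some $c_\mu>0$ depending only on $\mu$. It follows that
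\[
\int_{t_3}^t\Lambda\,dt\le C\cl_+(t_3)^2/c_\mu\le\mu^{10}/2
\]
for large $A_3$. So the assumptions hold forever. Finally, $\cl_+\to0$ and $A_-\to\infty$, so the loss tends to zero.
\end{proof}

\paragraph{Proof of part 1 of the theorem.}
By Theorem~\ref{thm:kkt}, the flow converges in direction to a KKT point $\tilde\btheta$, whose neurons are balanced. We claim that no non-zero positive neuron of $\tilde\btheta$ has both $\tilde\bw_j^\top\bx_+\ge0$ and $\tilde\bw_j^\top\bx_-\ge0$.

Suppose that neuron $j$ does. Define
\[
I_+(t)=\rho\int_{t_3}^t\lambda_+\,dt,\qquad I_-(t)=\rho\int_{t_3}^t\lambda_-\sigma'_{j\bx_-}\,dt .
\]
The next three inequalities hold up to additive terms that are bounded in $t$, because $\int\Lambda<\infty$.
\begin{itemize}
\item Eventually $|\hw_j^\top\bx_\pm|\le4\rho\kappa$. So $\log a_j\le4\kappa(I_++I_-)$.
\item Integrating the $\phi$-coordinate of Eq.~\ref{eq:dir} gives $I_-\le I_++\log a_j$.
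\item The seed has $\dot\phi\ge a(\rho\lambda_+-C\Lambda)$ and $\mu^{3.2}a\le\phi\le a$, so its $\log\phi$ is at least $I_+$. Neuron $j$ eventually carries a constant fraction of $\norm{\btheta}$. Hence $I_+\le\log a_j$.
\end{itemize}
Together they show that $(1-12\kappa)\log a_j$ is bounded above. This contradicts $a_j\to\infty$, and proves the claim.

By Lemma~\ref{lem:tail}, and by item~1 of Lemma~\ref{lem:linear} for the negative class, only the constraints of the short examples can be tight at $\tilde\btheta$. The KKT conditions therefore read
\[
\tilde\bw_j=\tilde v_j\sum_{r\in\{+,-,0\}}\tilde\lambda_r\,y_{\bx_r}\,\sigma'_{j\bx_r}\,\bx_r ,
\]
where $\tilde\lambda_r\ge0$ vanishes unless the constraint of $\bx_r$ is tight. Non-zero neurons are strictly inactive on the short examples of the opposite sign. So each non-zero negative neuron is parallel to $\bx_0$. By the claim, each non-zero positive neuron is parallel to $\bx_+$ or to $\bx_-$.

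By feasibility all three directions occur, so all three constraints are tight. Hence $\norm{\tilde\btheta}^2=2\sum_r\norm{\bx_r}^{-1}$, and $\tilde\btheta$ is a global optimum by Lemma~\ref{lem:opt}. Finally,
\[
\Phi(\tilde\btheta;\bx_{\rm test})=\frac{1-\kappa/5}{\rho(1+2\kappa^2)}-\frac1{10\rho}>0 .
\]
This completes the proof of Theorem~\ref{thm:main}. \qed

\end{document}
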